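# Dropping a Tool for Good: What Irreversibility Costs When Tools Are Independent Substitutes

Claude

*Autonomous unpublished manuscript*

**Abstract:** A decision maker rents a kit from $n$ available tools each period, discounts at factor $\delta$, and learns about a tool only by carrying it. How much does she lose if a tool, once dropped, can never come back? Suppose the tools are statistically independent and are substitutes. We show that some strategy that selects an initial kit, and thereafter only discards, earns at least the fraction $\max\{1/n,(1-\delta)^2\}$ of the optimal net payoff. This is tight up to an absolute constant, even if a kit is worth the value of its best tool and untried tools may be added at any date. Large losses require thin margins. If an optimal strategy keeps a share $\eta$ of its gross benefit after paying rent, a strategy that never retrieves a tool earns at least $\eta/12$ of the optimum. For strategies that only discard, a guarantee free of $n$ and $\delta$ exists when $\eta>1/2$ and fails when $\eta<1/2$.

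## 1. Introduction

Many simple rules for experimentation work by elimination. A manager starts with a roster of specialists, watches what each contributes, and lets go those who do not justify their salaries. Nobody is rehired. Such rules are easy to administer, and sometimes they are the only rules available, since a specialist who has been dismissed may not return.

Francetich and Kreps (2014) study rules of this kind in their *toolkit problem*. Each period a decision maker rents a set of tools, receives a benefit that depends on their realized values, and observes the values of those tools only. In all four of the heuristics in their Section 4, the kit can only shrink. Discussing their simulations, they suggest that having "no way back" may be why two of these heuristics deteriorate over time. Those heuristics also ignore the prior, however, and they begin by renting everything. We therefore ask what the restriction costs by itself. *If the decision maker is otherwise as sophisticated as we like, how much of the optimal payoff can she secure without ever retrieving a tool?*

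It is not evident that she can secure any fixed fraction. Her payoff is a benefit minus a rent, and the two may be nearly equal. Capturing most of the benefit at the same rent can then turn a profit into a loss.

Write $H=1/(1-\delta)$ for the effective horizon. Our main result is that, with $n$ independent tools that are substitutes, the worst-case ratio of the optimal payoff to the best payoff without retrieval is

$$\min\{n,\ H^2\},$$

up to an absolute constant. The upper bound holds with constant one. It is attained by a rule that never adds a tool after the first date and judges each tool on its own record. The lower bound holds against every strategy that never retrieves a tool, and it holds for Francetich and Kreps's leading specification, in which only the best tool in the kit is used.

The square has a simple source. A decision maker who can retrieve tools can *sort* them before she uses them. She may be able to inspect about $H$ tools per period for about $H$ periods, set each aside, and later bring them back in compatible groups. Without retrieval, she must keep incompatible tools together or forfeit what she paid to inspect them.

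The closest earlier work is that of Farias and Madan (2011), who introduced the price of irrevocability. They consider finite-horizon bandits with additive, nonnegative rewards and a limit on simultaneous plays, and they bound the price by 8 under a decreasing-returns condition. Guha and Munagala (2013) improve the bound to $2+\epsilon$ for Bayesian arms. They also give constant-factor policies when the reward is the maximum over the arms played. Gupta, Krishnaswamy, Molinaro, and Ravi (2011) show that returning to an arm can matter greatly when its expected rewards are not a martingale. Our tools are ordinary Bayesian arms, so the unbounded price found here has a different cause: substitution combined with rent. We recover a constant price, for general substitutes, when the profit margin is bounded away from zero. Stating guarantees in terms of margins follows Feige, Immorlica, Mirrokni, and Nazerzadeh (2013), who treat static problems.

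Section 2 gives the formulation. Section 3 presents the guarantee, and Section 4 shows that its order cannot be improved. Section 5 concerns margins. Proofs are in the Appendix.

## 2. Formulation

We use the "independent tools" case of the toolkit problem.

- The set of tools is $X=\{1,\dots,n\}$. Tool $x$ has an unknown *type* $\theta_x$ in a finite set. Types are independent under the prior.
- Given $\theta=(\theta_x)$, the values $v_t(x)\ge0$ are independent across tools and across dates $t=0,1,\dots$. The law of $v_t(x)$ has finite support and depends only on $x$ and $\theta_x$.
- At date $t$ the decision maker chooses $K_t\subseteq X$, possibly at random. She then observes $v_t(x)$ for $x\in K_t$ and receives
$$U\big((v_t(x)1_{K_t}(x))_{x\in X}\big)-\sum_{x\in K_t}c_x .$$
The rents $c_x$ are positive, $U$ is nondecreasing, and $U(0)=0$.
- Tools are *substitutes*: for every $v$, the gross benefit is a submodular function of the kit. This is property (4.3) of Francetich and Kreps. It is satisfied by $U^{\rm MAX}(v)=\max_x v(x)$.

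These assumptions are maintained except in Example 3.1.

The *value* of a strategy is its expected sum of payoffs, discounted at $\delta\in(0,1)$. A strategy is **no-return** if it never carries a tool that it has previously dropped. It is **shrinking** if $K_0\supseteq K_1\supseteq\cdots$. The difference is that a no-return strategy may take up an untried tool at any date. Let $V$, $V^{\rm NR}$, and $V^{\rm SH}$ be the suprema of the values of all strategies, of no-return strategies, and of shrinking strategies. Then
$$V\ge V^{\rm NR}\ge V^{\rm SH}\ge0 .$$

*Some notation*

Let $f(K)$ be the expected one-period gross benefit of kit $K$ given $\theta$, and let $w(K)=f(K)-\sum_{x\in K}c_x$. We suppress the dependence on $\theta$. Both functions are submodular, vanish at $\emptyset$, and depend only on the types of the tools in $K$. The value of a strategy is $\mathbf E\sum_t\delta^tw(K_t)$.

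For $x\notin K$, write $w(x\mid K)=w(K\cup\{x\})-w(K)$, and likewise for $f$. The sets $K_{<x}$ and $K_{>x}$ consist of the members of $K$ numbered below and above $x$.

Finally, for a real function $m$ of the type of tool $x$, let
$$\Gamma_x(m)=\max_{\tau}\ \mathbf E\sum_{t<\tau}\delta^t m(\theta_x),$$
where $\tau\in\{0,1,\dots,\infty\}$ ranges over stopping rules based on the observed values of $x$ alone. This is the value of a one-armed bandit, of the kind that underlies the index of Gittins and Jones (1974).

## 3. A Guarantee for Shrinking Toolkits

Francetich and Kreps's incremental-contribution heuristic credits a tool with what it adds to the current kit. The following rule credits it with what it would add to a fixed, random benchmark.

**The Fixed-Credit Heuristic.** *Choose a list $A\subseteq X$ and a probability $s\in(0,1]$. Let $R$ contain each member of $A$ independently with probability $s$. For $x\in A$, define the credit*
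$$m^A_x(\theta_x)=\mathbf E\big[w(x\mid R_{>x})\ \big|\ \theta_x\big],\tag{3.1}$$
*averaging over $R$ and over the other tools' types. Draw $R$. Starting at date 0, carry each $x\in R$ for as long as prescribed by a stopping rule that attains $\Gamma_x(m^A_x)$. Carry nothing else.*

This strategy is shrinking. Once it is under way, no observation of one tool affects the treatment of another.

**Proposition 1.** *With $s=1-\delta$ and a suitable list, the fixed-credit heuristic has value at least $(1-\delta)^2V$. With $s=1$ and a suitable one-tool list, it has value at least $V/n$. Hence*
$$V\le\min\{n,H^2\}\,V^{\rm SH}.$$

The two factors of $H$ arise separately. Take any strategy and group the tools into *cohorts* by the date at which they are first carried. Since tools are substitutes, the strategy earns no more than its cohorts would earn in isolation. One cohort starts at each date, so their discounted number is at most $H$.

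Within a cohort, the strategy can keep tools from duplicating one another by resting some and bringing them back. But it bears the cost of full duplication once, on the cohort's first day. A shrinking strategy may have to bear that cost for about $H$ days. It compensates by thinning the cohort to a fraction $1/H$ of its size. Lemma 3 in the Appendix shows that this much thinning suffices for every submodular benefit, however the original strategy responds to what it learns.

The heuristic uses the prior, and we do not claim that a suitable list is easy to compute. Proposition 1 bounds the loss due to shrinking itself. It needs both independence and substitution.

**Example 3.1.** Tool 1 has a small rent $\epsilon$, and tool 2 has rent 1. The state is favorable with probability $p<1/(2H)$. Consider two specifications.

(i) The tools are dependent and $U=U^{\rm MAX}$. The value vector is always $(\epsilon,2)$ in the favorable state and $(0,0)$ otherwise.

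(ii) The tools are independent complements, with $U(v)=\min\{v(1),v(2)\}$. The value vector is always $(2,2)$ in the favorable state and $(0,2)$ otherwise.

In either case, a shrinking strategy that starts without tool 2 earns at most zero. One that starts with it earns at most $-1+2pH<0$. Carrying tool 1 once, and then both tools forever if the state is favorable, earns at least $-\epsilon+p\delta H(1-\epsilon)$. So $V^{\rm SH}=0<V$ for small $\epsilon$.

## 4. The Square Is Needed

Independent tools under $U^{\rm MAX}$ may seem too simple to make retrieval very valuable. In fact, they can reproduce any pattern of conflict between pairs of tools.

Define a *pairwise problem* as follows. Tools have independent types in finite sets. Each time a tool is carried it emits a signal, drawn independently from a finitely supported law determined by the tool and its type. The decision maker observes only these signals. The value of a strategy is $\mathbf E\sum_t\delta^t\bar w(K_t)$, where
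$$\bar w(K)=\sum_{x\in K}r_x(\theta_x)-\sum_{\{x,y\}\subseteq K}q_{xy}(\theta_x,\theta_y).$$
The second sum is over pairs of distinct tools. The functions $r_x$ are arbitrary, and the functions $q_{xy}$ are nonnegative.

**Proposition 2.** *For every pairwise problem and every $\zeta>0$, there is a toolkit problem with the same number of independent tools, the same $\delta$, and $U=U^{\rm MAX}$, whose values $V$ and $V^{\rm NR}$ are each within $\zeta$ of those of the pairwise problem.*

Each possible conflict is given its own scale of rare, large values. Two tools duplicate each other appreciably only if they share a scale. A similar use of separated scales appears in hardness proofs for choosing a subset with the largest expected maximum; see Mehta, Nadav, Psomas, and Rubinstein (2020).

**Example 4.1.** Let $H\ge60$ and $\lambda=60/H$. In this pairwise problem the tools are ex ante identical.

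- Each tool is a *dud* with probability $1/2$, *red* with probability $1/4$, and *blue* with probability $1/4$. A red or blue tool is, independently, *good* or *bad* with equal probabilities.
- A tool shows whether it is a dud, red, or blue the first time it is carried. Each time a red or blue tool is carried, it shows its quality with probability $\lambda$, whatever that quality is.
- The payoff $r_x$ is $-3/5$ for a dud, $2/H$ for a good tool, and $-2/H$ for a bad tool.
- Each pair consisting of a bad red tool and a bad blue tool costs $4\lambda$. There are no other conflicts.

Trying a tool costs $0.3$ in expectation, because of the duds. Keeping it forever if it proves good is worth up to $0.5$ in expectation, half from each color. Trying tools in bulk therefore pays only if both colors are pursued. But red and blue tools of unknown quality conflict, and quality takes a time of order $H$ to emerge.

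With retrieval, the remedy is to sort the tools by color, test the reds, and then test the blues. Sorting a batch incurs its conflicts for one period only, so batches of order $H$ are affordable. Without retrieval, the value is bounded by a constant, however many tools there are.

**Proposition 3.** *Let $H\ge60$ and $1\le n\le H^2/2400$. In Example 4.1, $V>n/21$ and $V^{\rm NR}\le37.5$. Consequently there is a toolkit problem with $n$ independent tools and $U=U^{\rm MAX}$ in which $V>0$ and*
$$V\ge\frac n{800}\,V^{\rm NR}.$$

**Corollary to Propositions 1 and 3.** *Fix $n$ and $\delta$. Over problems with at most $n$ independent, substitutable tools and $V>0$, the suprema of $V/V^{\rm NR}$ and of $V/V^{\rm SH}$ both lie between*
$$\frac{\min\{n,H^2\}}{4\cdot10^6}\qquad\text{and}\qquad\min\{n,H^2\}.$$
*The same holds if $U$ is required to be $U^{\rm MAX}$.*

For $H<60$ the lower bound is less than one and there is nothing to prove. Otherwise apply Proposition 3 with $\min\{n,\lfloor H^2/2400\rfloor\}$ tools, a number that is at least $\min\{n,H^2\}/4800$.

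The constant has not been optimized. The lower bound identifies the order of growth and says nothing useful at, say, $\delta=0.9$.

## 5. Margins

In the problems built by Proposition 2, gross benefits and rents are both enormous, and they nearly cancel. Some such cancellation is unavoidable. Define the *margin* of a strategy as its value divided by its expected discounted gross benefit.

**Proposition 4.** *Fix $\eta\in(0,1)$, and consider problems in which $V>0$ and some optimal strategy has margin at least $\eta$.*

*(a) In every such problem, $V^{\rm NR}\ge\eta V/12$.*

*(b) If $\eta>1/2$, then in every such problem $V^{\rm SH}\ge(\eta-\tfrac12)^2V$.*

*(c) If $\eta<1/2$, then for each $\delta$ the supremum of $V/V^{\rm SH}$ over such problems is at least $H$, even with $U=U^{\rm MAX}$.*

The two restrictions have the same worst-case order, but they differ once margins are fixed. Our no-return strategy imitates the optimal use of each tool and staggers the starting dates to limit duplication. A shrinking strategy must begin all its trials at once. In our construction it pays rent once to try tools and again to keep some in service afterwards, which produces the threshold of one half. The next example shows that the threshold cannot be lowered.

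**Example 5.1.** Fix $\beta\in(0,1)$. There are $n$ tools, each with rent 1, and $U=U^{\rm MAX}$. Independently, each tool is *superior* with probability $p$, in which case its value is always $1+\beta/(pH)$. Otherwise its value is always 1. Trying the tools one at a time is costless, since the tool on trial earns its rent. Trying several at once wastes the rent on all but one.

Several questions remain open. We have not settled the case $\eta=1/2$, or whether the dependence on $\eta$ in part (a) is best possible. And since the sorting strategy in Example 4.1 retrieves each tool at most twice, it would be interesting to know what a fixed number of retrievals guarantees in general.

## Appendix

Given a strategy, let $T_x$ be the first date at which $x$ is carried, with $T_x=\infty$ if it never is. Let $G_t$ be the $\sigma$-field generated by the observations before date $t$ and by $K_0,\dots,K_t$. By Bayes' rule, types are independent given $G_t$, and the posterior on each depends only on that tool's own observations. In particular, the tools with $T_x=t$ still have their prior distributions given $G_t$.

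Two devices below are borrowed. Comparing an adaptively chosen set with one built from independent copies is standard in work on adaptivity gaps (Gupta, Nagarajan, and Singla 2017; Bradac, Singla, and Zuzic 2019). Projecting a strategy onto one arm and removing its idle periods is used by Farias and Madan (2011) and Guha and Munagala (2013). Lemma 1 is also standard.

**Lemma 1.** *For any strategy and any function $m$ of $\theta_x$, on the event $\{T_x=t\}$,*
$$\mathbf E\Big[\sum_{u\ge t}\delta^{u-t}1_{\{x\in K_u\}}m(\theta_x)\ \Big|\ G_t\Big]\le\Gamma_x(m).$$

*Proof.* Let $\gamma_u\ge0$ be the value of the stopping problem that defines $\Gamma_x(m)$, started from the posterior on $\theta_x$ given $G_u$. Then
$$\gamma_u\ge1_{\{x\in K_u\}}\mathbf E[m(\theta_x)\mid G_u]+\delta\,\mathbf E[\gamma_{u+1}\mid G_u].$$
If $x\in K_u$, this follows from Bellman's equation. If not, it says $\gamma_u\ge\delta\gamma_u$. Iterate from $\gamma_t=\Gamma_x(m)$, using the boundedness of $\gamma_u$. ∎

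We will evaluate kits in which some tools take their types from $\theta$ and others from a second vector $\theta'$. A prime marks the latter. No tool ever appears twice in such a kit, so submodularity applies as usual.

**Lemma 2.** *Let $\phi$ be $f$ or $w$. Let $D$ and $R$ be random kits, with $(D,\theta)$ independent of $(R,\theta')$. Put $Y_x=D_{<x}\cup R'_{>x}$ and $\bar\phi_x(\theta_x)=\mathbf E[\phi(x\mid R'_{>x})\mid\theta_x]$. Then*
$$\phi(D)-\phi(R')=\sum_{x\in D}\phi(x\mid Y_x)-\sum_{x\in R}\phi(x'\mid Y_x),\tag{A.1}$$
*and*
$$\mathbf E\sum_{x\in D}\phi(x\mid Y_x)\le\mathbf E\sum_{x\in D}\bar\phi_x(\theta_x).\tag{A.2}$$

*Proof.* Pass from $R'$ to $D$ through the kits $D_{\le x}\cup R'_{>x}$, for $x=0,\dots,n$. At step $x$ the kit $Y_x$ is retained, $x'$ is removed if $x\in R$, and $x$ is then added if $x\in D$. Summing the changes gives (A.1).

By submodularity, $\phi(x\mid Y_x)\le\phi(x\mid R'_{>x})$. The conditional expectation of the right side given $(D,\theta)$ is $\bar\phi_x(\theta_x)$. This gives (A.2). ∎

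The next lemma is the main step. The credits (3.1) overstate the payoff of the full list by some amount. The lemma says that they understate the payoff of a selection from the list by at most $s/(1-s)$ times that amount, even if the selection is made with knowledge of all types.

**Lemma 3.** *Fix a list $A$ and $s\in(0,1)$, and let the types of the tools in $A$ have their prior distribution. Write $m_x$ for $m_x^A(\theta_x)$, and put*
$$\Delta=\mathbf E\Big[\sum_{x\in A}m_x-w(A)\Big].$$
*For every random $D\subseteq A$, however correlated with the types,*
$$\mathbf E\Big[w(D)-\sum_{x\in D}m_x\Big]\le\frac s{1-s}\,\Delta .$$

*Proof.* Draw $R$ as in the heuristic and draw $\theta'$ from the prior, independently of each other and of $(D,\theta)$. Since $w(R')=\sum_{x\in R}w(x'\mid R'_{>x})$,
$$F:=\mathbf E\,w(R')=s\sum_{x\in A}\mathbf E\,m_x .\tag{A.3}$$
Define
$$\Psi=\sum_{x\in A}\mathbf E\,w\big(x'\mid A_{<x}\cup R'_{>x}\big).$$
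We have $D_{<x}\subseteq A_{<x}$, and the event $\{x\in R\}$ is independent of $w(x'\mid A_{<x}\cup R'_{>x})$. By submodularity, then, the last sum in (A.1) has expectation at least $s\Psi$. Lemma 2 gives
$$\mathbf E\Big[w(D)-\sum_{x\in D}m_x\Big]\le F-s\Psi .\tag{A.4}$$

To evaluate $\Psi$, apply (A.1) with $A$ in place of $D$. Now $Y_x=A_{<x}\cup R'_{>x}$. The types $\theta_x$ and $\theta_x'$ have the same law, and each is independent of this kit and of its members' types. So the two sums in (A.1) have expectations $\Psi$ and $s\Psi$, and
$$\mathbf E\,w(A)-F=(1-s)\Psi .$$
The right side of (A.4) is therefore $\big(F-s\,\mathbf E\,w(A)\big)/(1-s)$. By (A.3), this equals $s\Delta/(1-s)$. ∎

### Proof of Proposition 1

We first bound the value of the heuristic from below. Under it, $K_t\subseteq R$, so
$$w(K_t)=\sum_{x\in K_t}w\big(x\mid (K_t)_{>x}\big)\ge\sum_{x\in K_t}w(x\mid R_{>x}).$$
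The pair $(1_{\{x\in K_t\}},\theta_x)$ is independent of $R_{>x}$ and the types of the higher-numbered tools. Hence $\mathbf E\,w(K_t)\ge\mathbf E\sum_{x\in K_t}m^A_x(\theta_x)$. Summing over dates, the heuristic has value at least
$$s\sum_{x\in A}\Gamma_x(m^A_x).\tag{A.5}$$

Set $s=1-\delta$, and let $M=\max_{A\subseteq X}\sum_{x\in A}\Gamma_x(m_x^A)$. Take any strategy, and let $A_t=\{x:T_x=t\}$ be its cohorts. A submodular function that vanishes at $\emptyset$ is subadditive over disjoint sets. So $w(K_u)\le\sum_{t\le u}w(K_u\cap A_t)$, and the strategy's value is at most
$$\sum_{t\ge0}\delta^t\,\mathbf E\sum_{u\ge t}\delta^{u-t}w(K_u\cap A_t).\tag{A.6}$$

Fix $t$ and condition on $G_t$. The cohort $A=A_t$ is then known, and its types have their prior distribution. Consider
$$w(K_u\cap A)-\sum_{x\in K_u\cap A}m_x^A(\theta_x).$$
At $u=t$ the whole cohort is carried, so this has conditional expectation $-\Delta$. At each $u>t$, Lemma 3 bounds its conditional expectation by $s\Delta/(1-s)$. The discounted sum of these expectations is at most
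$$-\Delta+\frac{\delta}{1-\delta}\cdot\frac{1-\delta}{\delta}\,\Delta=0 .$$
Together with Lemma 1, this yields
$$\mathbf E\Big[\sum_{u\ge t}\delta^{u-t}w(K_u\cap A)\ \Big|\ G_t\Big]\le\sum_{x\in A}\Gamma_x(m^A_x)\le M .$$
By (A.6), $V\le HM$. By (A.5), the heuristic with a maximizing list earns at least $M/H\ge V/H^2$.

For the second claim, subadditivity and Lemma 1 give $V\le\sum_x\Gamma_x\big(w(\{x\})\big)$. The $x$th term is the value of the heuristic with $A=\{x\}$ and $s=1$. Some term is at least $V/n$. ∎

### Proof of Proposition 2

Choose nonnegative functions $a_{xj}$, $j=1,\dots,\ell$, such that
$$q_{xy}(\theta_x,\theta_y)=\sum_ja_{xj}(\theta_x)\,a_{yj}(\theta_y)\quad\text{for all }x\ne y .$$
To do so, use one index $j$ for each pair of tools and each pair of types of those tools. For that index, let $a$ equal the square root of the relevant value of $q$ for those two tools at those two types, and zero everywhere else.

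Label the signals by positive integers, and let $\epsilon$ be small. Given its type, tool $x$ has a provisional value $\tilde v(x)$. This equals $\epsilon^{-2j}$ with probability $a_{xj}(\theta_x)\epsilon^j$, for each $j$. With the remaining probability it equals $\epsilon$ times a freshly drawn signal. In what follows, the constants in $O(\epsilon)$ depend only on the pairwise problem. For distinct $x,y,z$,
$$\mathbf E[\min\{\tilde v(x),\tilde v(y)\}\mid\theta]=\sum_{j,k}a_{xj}a_{yk}\,\epsilon^{|j-k|}+O(\epsilon)=q_{xy}+O(\epsilon),$$
$$\mathbf E[\min\{\tilde v(x),\tilde v(y),\tilde v(z)\}\mid\theta]=\sum_{i,j,k}a_{xi}a_{yj}a_{zk}\,\epsilon^{i+j+k-2\min\{i,j,k\}}+O(\epsilon)=O(\epsilon).$$

Next we adjust the means. Let $\mu_x(\theta_x)=\mathbf E[\tilde v(x)\mid\theta_x]$. Give all tools a common rent $c>0$ that exceeds every value of $\mu_x-r_x$. For a large number $Q$, let $v(x)$ equal $Q$ with probability
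$$\frac{c+r_x(\theta_x)-\mu_x(\theta_x)}{Q-\mu_x(\theta_x)},$$
and otherwise let it be a draw of $\tilde v(x)$. Then $\mathbf E[v(x)\mid\theta_x]=c+r_x(\theta_x)$.

Hold $\epsilon$ and $c$ fixed and let $Q\to\infty$. The adjustment changes the expected minimum of two or three tools by $O(1/Q)$. Indeed, all of them equal $Q$ with probability $O(1/Q^2)$. Some but not all equal $Q$ with probability $O(1/Q)$, and the minimum is then bounded independently of $Q$. Take $Q$ so large that these changes, and the probabilities of the value $Q$, are below $\epsilon$.

Apply the Bonferroni inequalities to the events $\{v(x)>u\}$, $x\in K$, and integrate over $u\ge0$. This gives
$$0\le\mathbf E\Big[\max_{x\in K}v(x)-\sum_{x\in K}v(x)+\sum_{\{x,y\}\subseteq K}\min\{v(x),v(y)\}\ \Big|\ \theta\Big]\le O(\epsilon),$$
the upper bound being the sum of the expected minima of triples. Thus $w(K)=\bar w(K)+O(\epsilon)$ for every kit and every type vector.

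Finally, couple the two problems so that they have the same types, and each observed value is $\epsilon$ times the corresponding signal unless it is one of the rare values $\epsilon^{-2j}$ or $Q$. The chance of any rare value by date $t$ is at most $(t+1)\,O(\epsilon)$. A strategy for the toolkit problem can be run in the pairwise problem by feeding it $\epsilon$ times the signals. A strategy for the pairwise problem can be run in the toolkit problem until a rare value appears, after which it carries nothing. Both translations preserve the no-return property, and the kits agree until the first rare value. Since $w$ and $\bar w$ are bounded uniformly in $\epsilon$, each translation changes the value by $O(\epsilon)$, uniformly over strategies. ∎

### Proof of Proposition 3

*A strategy with retrieval.* Let $L=\lceil H/20\rceil$ and $b=\lceil H/120\rceil$, so that $bL\ge n$. The strategy has four phases.

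1. During the first $L$ dates, carry each tool exactly once, in batches of at most $b$.
2. For the next $L$ dates, carry all the red tools and nothing else.
3. For the next $L$ dates, carry all the blue tools and nothing else.
4. From date $3L$ on, carry exactly the tools that have shown themselves good.

In phase 1, duds cost $0.3$ per tool in expectation. A tool is bad and red with probability $1/8$, and bad and blue with probability $1/8$. So the expected conflict in a batch of size $k\le b$ is $4\lambda k(k-1)/64$. Since $\lambda(b-1)\le1/2$, this is at most $1/32$ per tool. There are no conflicts in later phases. In phases 1 to 3 the choice of kit ignores quality, so the payoffs $\pm2/H$ have mean zero.

A tool is good with probability $1/4$. A good tool shows its quality in phase 2 or 3 with probability at least $1-e^{-\lambda L}\ge1-e^{-3}>0.95$. It then contributes $2\delta^{3L}$ in phase 4. Because $H\ge60$, we have $3L\le3H/20+3\le H/5$, and so $\delta^{3L}\ge1-3L/H\ge0.8$. Therefore
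$$V\ge n\Big(\tfrac14\cdot0.95\cdot1.6-0.3-\tfrac1{32}\Big)=0.04875\,n>\frac n{21}.$$

*No-return strategies.* Fix a no-return strategy, and let $Z=\mathbf E\sum_x\delta^{T_x}$ be the discounted number of tools it tries. Call a tool *open* at date $t$ if it is in $K_t$, is red or blue, and has not shown its quality before $t$. Let $N_t^+$ and $N_t^-$ count the open red and open blue tools. We bound the payoff term by term.

- Duds cost $0.3Z$ in expectation on their first uses.
- Given $G_t$ and the colors, the qualities of the open tools are independent and equally likely to be good or bad. Their individual payoffs have mean zero, and their conflicts with one another cost $\lambda N_t^+N_t^-$ in expectation.
- Each open tool shows itself good at date $t$ with probability $\lambda/2$. Its discounted payoffs after that date total at most $2\delta^t$.
- All remaining terms are nonpositive.

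For nonnegative integers, $j+k-jk\le\max\{j,k\}$. So the value is at most
$$-0.3Z+\lambda\sum_t\delta^t\,\mathbf E\big[N_t^++N_t^--N_t^+N_t^-\big]\le-0.3Z+\lambda\sum_t\delta^t\,\mathbf E\max\{N_t^+,N_t^-\}.\tag{A.7}$$

Let $\kappa_x$ be $1$, $-1$, or $0$ according as $x$ is red, blue, or a dud. Draw in advance the number $\rho_x\ge1$ of the use at which $x$ first shows its quality. This is geometric with mean $1/\lambda$ and independent of the types; we draw it for duds as well. Put
$$I_{xt}=1_{\{T_x\le t<T_x+\rho_x\}}.$$
A tool that is open at $t$ has been carried at every date since $T_x$, and so has $I_{xt}=1$. This is the only place where the no-return property is used. It follows that
$$\max\{N_t^+,N_t^-\}\le\tfrac12\sum_xI_{xt}|\kappa_x|+\tfrac12\Big|\sum_xI_{xt}\kappa_x\Big| .$$

Let $\nu_t=\mathbf E\sum_xI_{xt}|\kappa_x|$. We claim that $\mathbf E\big(\sum_xI_{xt}\kappa_x\big)^2=\nu_t$. Take $x\ne y$. Reversing the sign of $\kappa_x$ preserves the probability law and alters nothing observed before $T_x$. It therefore preserves the event $\{T_y\le T_x\le t\}$, and on this event it reverses the sign of $I_{xt}I_{yt}\kappa_x\kappa_y$. On the event $\{T_x<T_y\le t\}$, reverse $\kappa_y$ instead. Off these two events the product is zero. So every cross term has mean zero, which proves the claim.

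By the Cauchy–Schwarz inequality and the bound $\tfrac12\sqrt\nu\le\nu/10+5/8$,
$$\mathbf E\max\{N_t^+,N_t^-\}\le\tfrac12\nu_t+\tfrac12\sqrt{\nu_t}\le0.6\,\nu_t+\tfrac58 .$$
The variables $T_x$, $\kappa_x$, and $\rho_x$ are independent, so
$$\sum_t\delta^t\nu_t\le\sum_x\mathbf E[\delta^{T_x}]\ \mathbf E|\kappa_x|\ \mathbf E\rho_x=\frac Z{2\lambda}.$$
Substituting in (A.7), the value is at most $-0.3Z+0.3Z+\tfrac58\lambda H=37.5$.

Proposition 2 now supplies a problem with $U=U^{\rm MAX}$, $V>n/21$, and $V^{\rm NR}<38$. Since $21\cdot38<800$, the last assertion follows. ∎

### Proof of Proposition 4

For (a) and (b), fix an optimal strategy with margin at least $\eta$. Both bounds increase with $\eta$, so we may suppose its margin is exactly $\eta$. Let $B$ be its expected discounted gross benefit. Then $V=\eta B$, and its expected discounted rent is $C=(1-\eta)B$.

Let $\tau$ be an independent random date with $\mathbf P(\tau=t)=\delta^t/H$. Put $D=K_\tau$ and $y_x(\theta_x)=\mathbf P(x\in D\mid\theta_x)$. Then
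$$B=H\,\mathbf Ef(D),\qquad C=H\sum_xc_x\,\mathbf E\,y_x .$$

*A stopping rule for each tool.* For tool $x$, simulate the optimal strategy, using the successive real observations of $x$ and private, independent, simulated copies of all other tools. Let $t_0<t_1<\cdots$ be the simulated dates at which $x$ is carried, with $t_j=\infty$ if there is no such date. The date $t_j$ is determined by the first $j$ observations of $x$ and the simulation. Draw $\xi$ uniformly from $(0,1]$, and make use number $j=0,1,\dots$ of tool $x$ if and only if $\xi\le\delta^{t_j-j}$. Since $t_j-j$ is nondecreasing, this is a randomized stopping rule. The probability of use $j$, given $\theta_x$, is $u_{xj}=\mathbf E[\delta^{t_j-j}\mid\theta_x]$. It is nonincreasing in $j$, and
$$\sum_j\delta^ju_{xj}=\mathbf E\Big[\sum_j\delta^{t_j}\ \Big|\ \theta_x\Big]=Hy_x .\tag{A.8}$$
All randomizations are independent across tools.

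*A benchmark kit.* Fix $\sigma\in(0,1)$. Given $\theta$, let $J$ contain each $x$ independently with probability $\sigma y_x(\theta_x)$. Put
$$g_x(\theta_x)=\mathbf E[f(x\mid J_{>x})\mid\theta_x],\qquad \Lambda=\sum_x\mathbf E[y_xg_x].$$
Summing increments gives $\mathbf Ef(J)=\sigma\Lambda$. Apply Lemma 2 with $\phi=f$ and with $(R,\theta')$ an independent copy of $(J,\theta)$. The last sum in (A.1) is nonnegative because $f$ is nondecreasing. So $B/H-\sigma\Lambda\le\Lambda$, and
$$H\Lambda\ge\frac B{1+\sigma}\ge(1-\sigma)B .\tag{A.9}$$

*Part (a).* Let $L=\lceil H\rceil$. Independently for each tool, choose a starting date: each of $0,\dots,L-1$ has probability $\sigma(1-\delta^L)/L$, and otherwise the tool is never started. From its starting date, follow the tool's stopping rule. This strategy is no-return.

Let $p_{xt}(\theta_x)$ be the probability that it carries $x$ at date $t$. Since $u_{xj}$ is nonincreasing in $j$,
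$$p_{xt}\le\frac{\sigma(1-\delta^L)}L\sum_{j<L}u_{xj}\le\frac\sigma H\sum_{j<L}\delta^ju_{xj}\le\sigma y_x .$$
The middle step is Chebyshev's sum inequality, and the last is (A.8). Given $\theta$, tools are present independently, so the date-$t$ kit can be coupled to be a subset of $J$, independently across tools. Submodularity then shows that its expected net payoff is at least $\sum_x\mathbf E[p_{xt}(g_x-c_x)]$.

By (A.8) again,
$$\sum_t\delta^tp_{xt}=\sigma\alpha Hy_x,\qquad\text{where }\alpha=(1-\delta^L)^2H/L .$$
Put $z=L/H\in[1,2]$. Then $1-\delta^L\ge1-e^{-z}\ge z/4+1/3\ge\sqrt{z/3}$. The middle inequality holds at $z=1$ and $z=2$, and hence between them by concavity. So $\alpha\ge1/3$. Take $\sigma=\eta/2$. By (A.9), the strategy's value is at least
$$\sigma\alpha(H\Lambda-C)\ge\sigma\alpha(\eta-\sigma)B\ge\frac{\eta^2B}{12}=\frac{\eta V}{12}.$$

*Part (b).* Independently for each tool, with probability $\sigma$, begin its stopping rule at date 0 and draw a private copy $\tau_x$ of $\tau$. If the rule still carries $x$ at date $\tau_x$, keep $x$ forever. This strategy is shrinking.

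By (A.8), the set of tools kept forever has the same conditional law given $\theta$ as $J$. It is contained in the kit at every date. So the discounted gross benefit is at least $H\sigma\Lambda\ge\sigma(1-\sigma)B$. Given $\theta_x$, tool $x$ is present at date $t$ with probability at most $\sigma(u_{xt}+y_x)$. So the discounted rent is at most $2\sigma C$. The value is therefore at least $\sigma(2\eta-1-\sigma)B$. With $\sigma=\eta-\frac12$, this is $(\eta-\frac12)^2B\ge(\eta-\frac12)^2V$.

*Part (c).* In Example 5.1, choose $\beta<1$ with $\beta/(1+\beta)>\eta$. The payoff at date $t$ is $1_{\{K_t\ne\emptyset\}}-|K_t|$, plus a bonus of $\beta/(pH)$ if $K_t$ contains a superior tool. A tool first carried at date $t$ generates expected discounted bonuses of at most $\beta\delta^t$. A shrinking strategy that starts with $k\ge1$ tools therefore earns at most $1-k+\beta k\le\beta$. So $V^{\rm SH}\le\beta$.

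Now try the tools one at a time, keeping the first superior one, or the last tool if none is superior. This earns
$$\frac\beta{pH}\sum_t\delta^t\Big[1-(1-p)^{\min\{t+1,n\}}\Big].$$
As $n\to\infty$ and $p\to0$, this tends to $(\beta/H)\sum_t(t+1)\delta^t=\beta H$. Hence $V\ge\beta H-o(1)$ and $V/V^{\rm SH}\ge H-o(1)$.

It remains to check the margin. By the same bound on bonuses, any strategy with expected discounted rent $C$ has value at most $H-(1-\beta)C$. An optimal strategy must therefore have $C\le H+o(1)$. Its margin is $V/(V+C)\ge\beta/(1+\beta)-o(1)$, which eventually exceeds $\eta$. ∎
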